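\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\ds}{\operatorname{ds}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oprocend}{\hfill$\bullet$}

\title{Self-loop addition and the gap between weight-balanced and doubly stochastic digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the price of requiring a digraph to be doubly stochastic and not just weight-balanced. For a strongly connected, doubly stochasticable digraph $G$ of order $n$, Gharesifard and Cort\'es asked how far the DS-character $\ds(G)$ can be from the cardinality $p(G)$ of a principal cycle set. The first contribution answers this question: for $n\ge3$ and $p\ge2$, the largest DS-character compatible with $p(G)\le p$ is exactly $\min\{(p-2)\lceil n/2\rceil+2,\lfloor (n+1)^2/4\rfloor\}$. The gap disappears if every vertex may add a self-loop. The second contribution is a sharp threshold for the case in which only some optimally chosen vertices may do so. When $\log n\ll p\ll n$, the worst-case DS-character remains $(1/2+o(1))pn$ with $o(n)$ self-loops. It remains of order $pn$ with self-loops at any fixed fraction of the vertices below one half, and it is $o(pn)$ for any fixed fraction above one half. The final contribution is an infinite family of digraphs with $p(G)\le\log_2n+4$ in which leaving any $t$ vertices without a self-loop forces a DS-character larger than $t/3$. For undirected graphs, in contrast, the gap decays in inverse proportion to the number of self-loops once this number exceeds $p$.
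\end{abstract}

\section{Introduction}

Many algorithms for agreement and optimization over a network need doubly stochastic edge weights. It matters how small these weights are, since standard convergence estimates are expressed in terms of the smallest one~\cite{NOOT}. On a directed network, a common way to obtain them has two steps. The agents first balance their weighted in- and out-degrees. Each of them then adds a self-loop that raises its degree to a common value. Here we ask how much is lost when the second step is forbidden, or is open to only some of the agents.

Gharesifard and Cort\'es~\cite{GC} introduced two integers that make this question precise. The first, $p(G)$, is the least number of unions of disjoint cycles that cover the edges of $G$. The second, the DS-character $\ds(G)$, requires in addition that every union contain all the vertices. Up to rounding, $1/\ds(G)$ is the best possible value of the smallest edge weight in a doubly stochastic assignment, and $1/p(G)$ is the best value when self-loops can be added everywhere. Understanding the gap between the two is the first problem left open in~\cite{GC}. We interpolate between them with a quantity $\ds_S(G)$, for which self-loops can be added only at the vertices of a set $S$.

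Later work has concentrated on the distributed computation of weights~\cite{RCH} and on their existence and integrality~\cite{BC,BF}. In graph theory, $\ds(G)$ is the excessive index~\cite{BoC} of the bipartite graph associated with $G$. Cariolaro and Rizzi~\cite{CR} showed that it can be computed in polynomial time, and the equivalent problem of covering the ones of a matrix by permutation matrices goes back at least to Brualdi~\cite{B}. That problem is unchanged when the columns are permuted, so it does not see the diagonal, on which $p(G)$ depends. The only comparison we know of is
\[
p(G)\le\ds(G)\le|E|-n+1\le(p(G)-1)n+1,
\]
which follows from~\cite{GC}. We know of no earlier bounds for a limited number of self-loops.

We make three contributions, all concerning strongly connected, doubly stochasticable digraphs of order at most $n$ with $p(G)\le p$. First, we find the largest possible value of $\ds(G)$ for all $n\ge3$ and $p\ge2$ (Theorem~\ref{th:exact}). It is about $pn/2$ when $1\ll p\ll n$.

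Second, for $\log n\ll p\ll n$, we show that the number of self-loops needed to bring the worst case below order $pn$ is asymptotically $n/2$. The lower bound comes from an explicit family, which also shows that $o(n)$ self-loops do not improve even the leading constant (Theorem~\ref{th:below}). The upper bound comes from a randomized placement (Theorem~\ref{th:above}). For $3\le p\le\log n$, order $pn$ persists up to a constant times $pn/\log n$ self-loops (Theorem~\ref{th:small}).

Third, for $n\equiv1\pmod 3$ we construct a digraph with $p(G)\le\log n+4$ and $\ds_S(G)>(n-|S|)/3$ for every $S$ (Theorem~\ref{th:every}). In this network, all edge weights can be of order at least $1/\log n$ if every agent adds a self-loop. If any $1\%$ of the agents do not, some weight is $O(1/n)$. No undirected graph behaves in this way (Theorem~\ref{th:sym}). All our results concern the weights themselves. We make no claim about convergence rates or distributed implementation.

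Section~\ref{sec:prelim} collects the notation and tools. Section~\ref{sec:gap} determines the largest gap. Section~\ref{sec:lower} constructs digraphs that resist self-loop addition, and Section~\ref{sec:upper} shows how to place self-loops when enough are available. Section~\ref{sec:concl} lists what remains open.

\section{Mathematical preliminaries}\label{sec:prelim}

As in~\cite{GC}, a digraph $G=(V,E)$ has $E\subseteq V\times V$, and a self-loop counts as a cycle. We write $N(X)$ for the set of out-neighbors of the vertices in $X$, and $e(X,Y)$, or $e_G(X,Y)$, for the number of edges from $X$ to $Y$. For a function $t$ on $V$, we put $t(X)=\sum_{v\in X}t(v)$. The symbol $\log$ denotes the logarithm in base $2$, and $a\ll b$ means $a=o(b)$.

An assignment of edge weights is \emph{weight-balanced} if the weighted in- and out-degrees agree at each vertex. It is \emph{doubly stochastic} if they all equal one. A digraph has a positive weight-balanced assignment if and only if it is a disjoint union of strongly connected digraphs, see~\cite{GC}. We call $G$ \emph{admissible} if it has at least two vertices, is strongly connected, and is doubly stochasticable, that is, has a positive doubly stochastic assignment.

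We use K\"onig's theorem~\cite{BR}: a nonnegative integer matrix whose row and column sums all equal $C$ is a sum of $C$ permutation matrices.

\subsection{The DS-character under partial self-loop addition}

\begin{definition}[$S$-assignments]
Let $G$ be admissible and $S\subseteq V$. An \emph{$S$-assignment} is a nonnegative matrix $A$ with $a_{uv}\ge1$ for $(u,v)\in E$, whose other nonzero entries are of the form $a_{vv}$ with $v\in S$. It is \emph{$C$-regular} if its row and column sums all equal $C$. We denote by $\ds_S(G)$ the least $C$ for which there is an integer $C$-regular $S$-assignment.
\end{definition}

A union of disjoint cycles becomes a permutation once the vertices it misses are made fixed points. K\"onig's theorem therefore gives
\[
\ds_\emptyset(G)=\ds(G),\qquad \ds_V(G)=p(G).
\]
In particular, no in- or out-degree exceeds $p(G)$. Our object of study is
\[
F(n,p,s)=\max_G\ \min_{|S|\le s}\ \ds_S(G),
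\]
where $G$ ranges over the admissible digraphs of order at most $n$ with $p(G)\le p$.

We call $(X,Y)$ an \emph{$S$-pair} if $N(X)\cup(X\cap S)\subseteq Y$ and $|Y|>|X|$. The next result is a routine consequence of network flow theory.

\begin{lemma}[Cut formula]\label{le:cut}
Let $G$ be admissible, and let $\rho$ be the maximum of $e(V\setminus X,Y)/(|Y|-|X|)$ over all $S$-pairs. A $C$-regular $S$-assignment exists if and only if $C\ge\rho$. Moreover, $\ds_S(G)=\lceil\rho\rceil$.
\end{lemma}

\begin{proof}
In a $C$-regular $S$-assignment, the columns in $Y$ sum to $C|Y|$. The rows in $X$ contribute $C|X|$ to this sum, and the other rows contribute at least $e(V\setminus X,Y)$. Hence $C\ge\rho$.

Conversely, let $C\ge\rho$. The pairs $(V\setminus\{v\},V)$ and $(\emptyset,\{v\})$ show that no degree exceeds $C$. We need a nonnegative matrix, supported on $E$ and the self-loops at $S$, with row sums $C-d_{\rm out}(v)$ and column sums $C-d_{\rm in}(v)$. By the supply--demand theorem~\cite{Gale}, it exists provided that
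\[
C|X|-d_{\rm out}(X)\le C|Y|-d_{\rm in}(Y)
\]
for every $X$ and $Y=N(X)\cup(X\cap S)$, and it can be taken integer if $C$ is an integer. This inequality says that $e(V\setminus X,Y)\le C(|Y|-|X|)$, which holds when $|Y|>|X|$. In a positive doubly stochastic assignment, the edges from $V\setminus X$ to $Y$ have total weight $|Y|-|X|$. So when $|Y|\le|X|$, both sides vanish.
\end{proof}

Thus $1/\rho$ is the best value of the smallest weight on $E$ among doubly stochastic assignments that may use self-loops at $S$.

\subsection{A change of coordinates}

We use the standard device of permuting columns to obtain a positive diagonal~\cite{BR}, keeping track of where the original diagonal goes. Let $D$ be a digraph on $V$ without self-loops, and let $\pi$ be a permutation of $V$. The digraph $G(D,\pi)$ has an edge $(u,v)$ whenever $\pi(v)=u$ or $(u,\pi(v))$ is an edge of $D$. We call the pairs $(u,\pi(u))$ \emph{$\pi$-edges}. They stand for the self-loops that one may add.

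Every admissible $G$ has this form: take for $\pi^{-1}$ a permutation whose edges all lie in $G$. The resulting $D$ inherits a positive weight-balanced assignment, so it is a disjoint union of strongly connected digraphs.

A pair $(X,\Phi)$ of disjoint sets is \emph{$S$-closed} if every edge of $D$ that leaves $X$, and every $\pi$-edge that leaves $X$ from a vertex of $S$, ends in $\Phi$. The relation $\pi(Y)=X\cup\Phi$ matches the $S$-pairs with the $S$-closed pairs having $\Phi\ne\emptyset$. For admissible $G=G(D,\pi)$, Lemma~\ref{le:cut} becomes
\begin{equation}\label{eq:closed}
\ds_S(G)=1+\max\left\{\left\lceil\frac{e_D(V\setminus X,X\cup\Phi)}{|\Phi|}\right\rceil : (X,\Phi)\text{ is $S$-closed},\ \Phi\ne\emptyset\right\}.
\end{equation}

We say that $(D,\pi)$ has \emph{load} at most $q$ if the edges of $D$ and the $\pi$-edges carry a weight-balanced assignment of nonnegative integers that is positive on $D$ and has weighted degrees at most $q$.

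\begin{lemma}[Admissibility]\label{le:adm}
Let $D$ be strongly connected, of order at least two. Then $G=G(D,\pi)$ is admissible. If $(D,\pi)$ has load at most $q$, then $p(G)\le q+1$. If $\pi$ has no fixed point and no $\pi$-edge lies in $D$, then $G$ has no self-loops.
\end{lemma}

\begin{proof}
Every nonempty $X\ne V$ has $|N(X)|>|X|$ in $G$, so $G$ is strongly connected. Take a positive weight-balanced matrix for $D$ and add a positive diagonal, to obtain a matrix $B$ with constant row and column sums. Then $a_{uv}=b_{u,\pi(v)}$ is a multiple of a positive doubly stochastic assignment of $G$. Applied to the weights that witness the load, the same operation gives an integer $(q+1)$-regular $V$-assignment. The last claim follows from the definition of $G$.
\end{proof}

\section{How large can the gap be?}\label{sec:gap}

Let $G$ be admissible. Summing the members of a principal cycle set gives a positive integer weight-balanced assignment. We denote its weighted degrees by $t(v)$, so that $1\le t(v)\le p(G)$. If $N(X)\subseteq Y$, the edges from $V\setminus X$ to $Y$ have total weight $t(Y)-t(X)$. Hence
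\begin{equation}\label{eq:t}
e(V\setminus X,Y)\le t(Y\setminus X)-t(X\setminus Y).
\end{equation}

\begin{proposition}[Upper bound on the gap]\label{pr:upper}
Let $G$ be admissible of order $n$, and let $p\ge\max\{2,p(G)\}$. For every $S\subseteq V$,
\[
\ds_S(G)\le p+(p-2)\min\{n-|S|,\ \lceil n/2\rceil-1\}.
\]
\end{proposition}

\begin{proof}
Let $(X,Y)$ be an $S$-pair, and put $\delta=|Y|-|X|$ and $k=|X\setminus Y|$. The set $X\setminus Y$ is disjoint from $S$, and $2k+\delta\le n$. So $k$ is at most the minimum in the statement. From now on we use only the property $N(X)\subseteq Y$.

Suppose that $t(x)=1$ for some $x\in X\setminus Y$. Then $x$ has a single out-neighbor $y$. The edge $(x,y)$ has weight one in a positive doubly stochastic assignment, so $x$ is the only in-neighbor of $y$. Delete $x$ from $X$ and $y$ from $Y$. This preserves $N(X)\subseteq Y$, $\delta$, and $e(V\setminus X,Y)$, and it does not increase $k$.

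We may thus assume that $t\ge2$ on $X\setminus Y$. By~\eqref{eq:t},
\[
e(V\setminus X,Y)\le p(k+\delta)-2k\le\delta\bigl(p+(p-2)k\bigr),
\]
and Lemma~\ref{le:cut} applies.
\end{proof}

\begin{theorem}[Exact value of the largest gap]\label{th:exact}
For all integers $n\ge3$ and $p\ge2$,
\[
F(n,p,0)=\min\bigl\{(p-2)\lceil n/2\rceil+2,\ \lfloor(n+1)^2/4\rfloor\bigr\}.
\]
The value is attained by a digraph of order $n$, which can be chosen without self-loops if $p<n/2$.
\end{theorem}

\begin{proof}
The first upper bound is Proposition~\ref{pr:upper}. For the second, note that $|Y|/(|Y|-|X|)\le|X|+1$. The ratio in Lemma~\ref{le:cut} is therefore at most $(n-|X|)(|X|+1)\le\lfloor(n+1)^2/4\rfloor$.

For the construction, let $k=\lceil n/2\rceil-1$. Let $G_0$ be the digraph on $\{1,\dots,n\}$ with the edges $(i,i+k)$ and $(i,i+k+1)$, modulo $n$. Any digraph on these vertices that contains $G_0$ equals $G(D,\pi)$, where $\pi(v)=v-k$ and $D$ contains all the edges $(i,i+1)$. It is thus admissible. Put
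\[
X=\{1,\dots,k\},\qquad Y=\{k+1,\dots,2k+1\},\qquad W=V\setminus X.
\]
In $G_0$ we have $N(X)=Y$, and the only edges from $W$ to $Y$ are $(k+1,2k+1)$ and $(n,k+1)$. Extend these two edges to a permutation of $W$. Composing it with the cyclic shifts of $W$ partitions $W\times W$ into $n-k$ permutations, of which we list the original one last.

Add to $G_0$ the first $r=\min\{p-2,n-k\}$ of them. The resulting $G$ has $p(G)\le r+2\le p$, and $(X,Y)$ is a $\emptyset$-pair with $|Y|-|X|=1$. If $r<n-k$, then $e(W,Y)=2+(p-2)(k+1)$. Otherwise $e(W,Y)=(n-k)(k+1)=\lfloor(n+1)^2/4\rfloor$. Lemma~\ref{le:cut} gives the lower bound.

If $p<n/2$, then $p\le k$, and we can add instead $p-2$ cyclic shifts of $Y$ by amounts other than $0,\pm1$ modulo $k+1$. The count is the same and no self-loop appears.
\end{proof}

The second term in the minimum does not involve $p$. It belongs to the classical covering problem of~\cite{B}, and we claim no novelty for it.

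\begin{example}[A cycle with two chords]
{\rm For $n=7$, the digraph $G_0$ is an undirected cycle. With $p=3$, the last construction adds the chords $\{4,6\}$ and $\{5,7\}$. The result has $p(G)=3$ and $\ds(G)=6$. In general, $p(G)\le2$ implies $\ds(G)\le2$, while $p(G)=3$ already allows $\ds(G)=\lceil n/2\rceil+2$.\oprocend}
\end{example}

\section{Digraphs that resist self-loop addition}\label{sec:lower}

We now look for digraphs that have an $S$-closed pair with many entering edges however $S$ is chosen. We place pieces at the leaves of a binary tree. The digraph $D$ connects the pieces in parallel, while $\pi$ visits them in series, in depth-first order.

\subsection{Blocks and their composition}

A \emph{block} consists of a digraph $D$ without self-loops on a set $W$, two \emph{terminals} $x,y\in W$, and a bijection $\pi:W\setminus\{y\}\to W\setminus\{x\}$. We require that every vertex lie on a walk of $D$ from $y$ to $x$, that $\pi$ have no fixed point, and that no $\pi$-edge lie in $D$. Iterating $\pi$ from $x$ gives a path to $y$, denoted $x\leadsto y$. The load of a block is defined as before. The \emph{trivial block} has a single vertex $x=y$ and load zero.

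An \emph{$S$-cut} of a block is a set $X\subseteq W$ with $x\in X$ and $y\notin X$ such that $(X,\emptyset)$ is $S$-closed. Its \emph{value} is the number of edges of $D$ entering $X$, which is at least one. Let $\val_S(B)$ be the largest value of an $S$-cut of the block $B$, with $\val_S(B)=1$ if there is none.

The \emph{join} of disjoint blocks $B_1,B_2$, with vertex sets $W_i$ and terminals $x_i,y_i$, has two new vertices $x,y$ as its terminals. We add to $D$ the edges $(y,y_i)$ and $(x_i,x)$ for $i=1,2$, and we set
\[
\pi(x)=x_1,\qquad\pi(y_1)=x_2,\qquad\pi(y_2)=y.
\]

\begin{lemma}[Cuts of a join]\label{le:join}
Suppose that $B_1$ or $B_2$ has an $S$-cut, or that one of $x,y_1,y_2$ is not in $S$. Then their join has an $S$-cut of value $\val_S(B_1)+\val_S(B_2)$.
\end{lemma}

\begin{proof}
Let $X_i$ be an $S$-cut of $B_i$ of largest value, when there is one. If both exist, take $\{x\}\cup X_1\cup X_2$. If only $X_1$ exists, take $\{x\}\cup X_1$, which is also entered by $(x_2,x)$. If only $X_2$ exists, take $\{x\}\cup W_1\cup X_2$, which is also entered by $(y,y_1)$. If neither exists, take $\{x\}$, $\{x\}\cup W_1$, or $\{x\}\cup W_1\cup W_2$, according to whether $x$, $y_1$, or $y_2$ is missing from $S$. Each of these three sets is entered by two edges.
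\end{proof}

To \emph{assemble} $N\ge2$ blocks, join them along a binary tree of height $h=\lceil\log N\rceil$. We call the result the \emph{root block}. Then add to $D$ the edge $(x,y)$ between its terminals, and set $\pi(y)=x$. This makes $D$ strongly connected. By Lemma~\ref{le:adm}, the \emph{assembled digraph} $G=G(D,\pi)$ is admissible and has no self-loops. It has $2N-2$ vertices besides those of the blocks.

\begin{lemma}[Properties of the assembled digraph]\label{le:tree}
If each block has load at most $q$, then $(D,\pi)$ has load at most $q+h+3$, with weight one on $(x,y)$. In particular, $p(G)\le q+h+4$. If $X$ is an $S$-cut of the root block, then $\ds_S(G)$ exceeds its value.
\end{lemma}

\begin{proof}
At each join, add unit weight along the four cycles
\begin{gather*}
x\to x_1\to x,\qquad x\to x_1\leadsto y_1\to x_2\to x,\\
y\to y_2\to y,\qquad y\to y_1\to x_2\leadsto y_2\to y.
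\end{gather*}
They cover the four new edges of $D$. Each new vertex lies on two of them, each terminal of $B_1$ or $B_2$ on at most three, and every other vertex on at most one. At the end, add the cycle $x\to y\to x$ on the terminals of the root block.

A vertex of an original block now has weighted degree at most $q+3+(h-1)$. Any other vertex has weighted degree at most $h+3$. Finally, $(X,\{y\})$ is $S$-closed, so the last claim follows from~\eqref{eq:closed}.
\end{proof}

\subsection{A digraph in which every missing self-loop counts}

\begin{theorem}[Linear cost of missing self-loops]\label{th:every}
Let $n\ge4$ and $n\equiv1\pmod3$. There is an admissible digraph $G$ of order $n$, without self-loops and with in- and out-degrees at most three, such that $p(G)\le\log n+4$ and
\begin{equation}\label{eq:every}
\ds_S(G)>\frac{n-|S|}{3}\qquad\text{for every }S\subseteq V.
\end{equation}
\end{theorem}

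\begin{proof}
Assemble $N=(n+2)/3\le n/2$ trivial blocks. The in- and out-degrees in $D$ are at most two, and Lemma~\ref{le:tree} bounds $p(G)$.

For a block $B$ in the tree, let $\tau(B)$ count its vertices, other than its terminal $y$, that are not in $S$. We claim that $\val_S(B)\ge1+\tau(B)/3$, and that $B$ has an $S$-cut if $\tau(B)\ge1$. This is clear if $\tau(B)=0$. Otherwise $B$ is a join and, by induction, Lemma~\ref{le:join} applies. Since $\tau(B)\le\tau(B_1)+\tau(B_2)+3$,
\[
\val_S(B)\ge2+\frac{\tau(B_1)+\tau(B_2)}3\ge1+\frac{\tau(B)}3 .
\]
The root block has $\tau\ge n-|S|-1$. Lemma~\ref{le:tree} now gives~\eqref{eq:every} when $n-|S|\ge2$, and the remaining cases are trivial.
\end{proof}

By Proposition~\ref{pr:upper}, the bound~\eqref{eq:every} is within a factor $O(\log n)$ of the largest possible, for every $S\ne V$. The next result shows that the bound on $p(G)$ is optimal up to a factor $2+o(1)$.

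\begin{proposition}[The logarithm is necessary]
If an admissible digraph of order $n$ satisfies~\eqref{eq:every}, then $n\le p\,4^p$, where $p=p(G)$.
\end{proposition}

\begin{proof}
Let $T_j=\{v:t(v)\ge p-j\}$ and $m_j=p+\sum_{i=0}^{j-1}|T_i|$. For $S=V\setminus T_j$, every $S$-pair has $X\setminus Y\subseteq T_j$. So~\eqref{eq:t} gives
\[
e(V\setminus X,Y)\le(p-j)(|Y|-|X|)+\sum_v\max\{0,t(v)-p+j\}.
\]
The last sum equals $m_j-p$, whence $\ds_S(G)\le m_j$. By~\eqref{eq:every}, $|T_j|\le3m_j$, so $m_{j+1}\le4m_j$. Since $T_{p-1}=V$, we obtain $n\le m_p\le p\,4^p$.
\end{proof}

\subsection{Self-loops at fewer than half of the vertices}

To reach order $pn$ we need denser blocks. Fix an integer $b\ge2$ and a real $\kappa>0$, and put $L=\lceil\kappa\rceil$ and $m=\lceil\kappa b\rceil$. The block $B(b,\kappa)$ has the vertices $x=w_0,w_1,\dots,w_m=y$, together with $b$ \emph{columns} $u_{j,0},\dots,u_{j,L}$, for $j=1,\dots,b$. Reading $j+1$ modulo $b$, we set
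\[
\pi(w_i)=w_{i+1},\qquad\pi(u_{j,i})=u_{j,i+1}\ \ (i<L),\qquad\pi(u_{j,L})=u_{j+1,0}.
\]
The edges of $D$ are of three kinds:
\begin{enumerate}
\item[(a)] all pairs $(w_{i+1},w_i)$ and $(u_{j,i+1},u_{j,i})$;
\item[(b)] all pairs $(w_{\lceil\kappa j\rceil},u_{j,L})$ and $(u_{j,0},x)$;
\item[(c)] all pairs $(u_{j,L},u_{j',0})$ with $j'\ne j+1$.
\end{enumerate}

\begin{lemma}[Assembling dense blocks]\label{le:dense}
Assemble $N\ge2$ copies of $B(b,\kappa)$. The result has order at most $N((1+\kappa+L)b+4)$ and load at most $b+h+5$. If $|S|<\kappa Nb$, the root block has an $S$-cut of value at least $(b-1)(Nb-|S|/\kappa)$.
\end{lemma}

\begin{proof}
The order is a direct count. In one copy, add up the following weight-balanced assignments:
\begin{itemize}
\item unit weight on the cycle of length two that each edge of kind (a) forms with a $\pi$-edge;
\item for each $j$, unit weight on the cycle $w_0\to w_1\to\dots\to w_{\lceil\kappa j\rceil}\to u_{j,L}\to u_{j,0}\to w_0$;
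\item weight one on each edge of kind (c), and weight $b-1$ on each $(u_{j,i},u_{j,i+1})$.
\end{itemize}
All weighted degrees are at most $b+2$, and Lemma~\ref{le:tree} bounds the load.

Suppose that a copy contains $z<\kappa b$ vertices of $S$. Let $i_0$ be the least index with $w_{i_0}\notin S$, so that $i_0\le z<m$. Call column $j$ \emph{full} if $\lceil\kappa j\rceil\le i_0$, or if $u_{j,0},\dots,u_{j,L-1}$ all lie in $S$. At most $i_0/\kappa+(z-i_0)/L\le z/\kappa$ columns are full.

Let $X$ consist of $w_0,\dots,w_{i_0}$, the full columns, and the initial segment of every other column up to and including its first vertex outside $S$. Then $X$ contains every $u_{j,0}$ and is an $S$-cut. If column $j$ is not full, then $u_{j,L}\notin X$, and $b-1$ edges of kind (c) go from this vertex into $X$. So $X$ has value at least $(b-1)(b-z/\kappa)$.

If $|S|<\kappa Nb$, at least one copy has $z<\kappa b$. By Lemma~\ref{le:join}, the root block has an $S$-cut whose value is at least the sum of these bounds over all such copies. The corresponding expression for any other copy is nonpositive, and the claim follows.
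\end{proof}

\begin{theorem}[Below one half]\label{th:below}
Let $n\to\infty$ and $\log n\ll p\ll n$.
\begin{enumerate}
\item[(i)] If $s=o(n)$, then $F(n,p,s)=(1/2+o(1))pn$.
\item[(ii)] If $\zeta\in(0,1/2)$ is fixed and $s\le(1/2-\zeta)n$, then $F(n,p,s)\ge(\zeta^2/2-o(1))pn$.
\end{enumerate}
Both lower bounds are achieved by digraphs without self-loops.
\end{theorem}

\begin{proof}
Fix $\kappa$. Take $b=p-\lceil\log n\rceil-6$ and $N=\lfloor n/((1+\kappa+L)b+4)\rfloor$. Then $b=(1-o(1))p$ and $N\to\infty$. The assembled digraph has order at most $n$ and $p(G)\le p$. By Lemmas~\ref{le:tree} and~\ref{le:dense},
\[
\frac{F(n,p,s)}{pn}\ge\frac1{1+\kappa+\lceil\kappa\rceil}-\frac{s}{\kappa n}-o(1).
\]
For (i), take $\kappa$ arbitrarily small, and use Theorem~\ref{th:exact} for the upper bound. For (ii), take $\kappa=L=\lceil1/(2\zeta)\rceil\le1/\zeta$. Then
\[
\frac1{2L+1}-\frac{1/2-\zeta}{L}\ge\frac\zeta L-\frac1{4L^2}\ge\frac\zeta{2L}\ge\frac{\zeta^2}2,
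\]
as required.
\end{proof}

The tree contributes about $\log n$ to the load. For smaller $p$, we spread the load over several copies of the vertex set.

\begin{theorem}[All values of $p$]\label{th:small}
Let $n$ be sufficiently large and $3\le p\le n/100$. If $s\le\frac n{160}\min\{1,p/\lceil\log n\rceil\}$, then $F(n,p,s)\ge pn/320$.
\end{theorem}

\begin{proof}
Let $b=\max\{p,\lceil\log n\rceil\}$ and $N=\lfloor pn/(40b^2)\rfloor\ge2$. Assemble $N$ copies of $B(b,1)$ into a pair $(D,\pi)$ on $V$. Then $|V|\le4Nb$ and the load is at most $3b$. By K\"onig's theorem, the weights of Lemma~\ref{le:tree} are a sum of at most $3b$ unions of disjoint cycles. Split these into $\ell=\lceil3b/(p-2)\rceil$ groups of size at most $p-2$, indexed by $\mathbb Z_\ell$. Note that $3\le\ell\le10b/p$.

On $V\times\mathbb Z_\ell$, let $\pi'(v,i)=(\pi(v),i)$. Let $D'$ contain $((u,i),(v,i))$ for each edge $(u,v)$ of $D$ that occurs in group $i$, and also all the edges $((v,i),(v,i+1))$. Then $D'$ is strongly connected and $(D',\pi')$ has load at most $p-1$. So $G'=G(D',\pi')$ is admissible, has $p(G')\le p$, and has order at most $4Nb\ell\le n$.

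Given $S'\subseteq V\times\mathbb Z_\ell$ with $|S'|\le s$, let $S$ be its projection on $V$. We have $|S|\le pn/(160b)$ and $Nb\ge pn/(80b)$. Lemma~\ref{le:dense} gives an $S$-cut $X$ of value at least $(b-1)pn/(160b)\ge pn/320$. The edge $(x,y)$ occurs in exactly one group $i$, so $(X\times\mathbb Z_\ell,\{(y,i)\})$ is $S'$-closed. Each edge of $D$ entering $X$ has a copy in $D'$, and~\eqref{eq:closed} completes the proof.
\end{proof}

\section{Strategies for placing self-loops}\label{sec:upper}

In this section we show that the fraction one half in Theorem~\ref{th:below} is optimal. We then treat undirected graphs.

\subsection{Self-loops at more than half of the vertices}

We construct a set $S_1$ such that both $S_1$ and a small enlargement of its complement are good placements. One of the two has at most about $n/2$ elements.

Throughout this subsection, $n\to\infty$ and $1\ll p\ll n$. The digraph $G=G(D,\pi)$ is admissible, with order at most $n$ and $p(G)\le p$. We fix $\eps,\xi\in(0,1)$, and all statements are for $n$ large enough. Implied constants may depend on $\eps$, $\xi$, and the constants in the hypotheses, but not on $G$, $n$, or $p$.

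An $S$-closed pair $(X,\Phi)$ is \emph{bad} for $S$ if $|\Phi|\le1/\eps$ and at least $5\eps pn$ edges of $D$ enter $X$. Enlarging $S$ creates no new bad pair. The numerator in~\eqref{eq:closed} is at most $pn$, and also at most $e_D(V\setminus X,X)+p|\Phi|$. Therefore
\begin{equation}\label{eq:nobad}
\ds_S(G)\le6\eps pn\qquad\text{if $S$ has no bad pair.}
\end{equation}

Take an integer $p$-regular $V$-assignment $A$. Let $H$ be the multidigraph with $a_{uv}$ parallel edges from $u$ to $\pi(v)$, omitting self-loops. At each vertex of $H$, the in- and out-degrees are equal and at most $p$. Each edge of $H$ is a copy of an edge of $D$ or of a $\pi$-edge. We identify each edge of $D$ with one of its copies.

Decompose $H$ into cycles, and delete the edges of $D$. The cycles that contained such edges break into edge-disjoint paths, possibly of length zero, which we call \emph{return paths}. The number of return paths that start at a vertex is its in-degree in $D$. The number that end there is its out-degree in $D$.

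A return path is \emph{good} if its length is at most $1/\eps$, its first vertex has in-degree at least $\eps p$ in $D$, and its last vertex has out-degree at least $\eps p$ in $D$. Each condition fails for at most $\eps pn$ return paths. Define
\[
S_1=\{u\in V:\text{at least $\eps p$ good return paths use an edge from $u$ to $\pi(u)$}\}.
\]

\begin{lemma}[The first placement]\label{le:first}
The set $S_1$ has no bad pair.
\end{lemma}

\begin{proof}
Let $(X,\Phi)$ be $S_1$-closed with $|\Phi|\le1/\eps$. A cycle enters $X$ as often as it leaves. So the number of edges of $D$ entering $X$ is at most the number of edges of $D$ and return paths that go from $X$ to its complement. At most $p|\Phi|$ of these use an edge ending in $\Phi$. Each of the others is a return path that uses an edge from some $u\notin S_1$ to $\pi(u)$. At most $\eps pn$ such paths are good, and at most $3\eps pn$ are not. The total is at most $p/\eps+4\eps pn<5\eps pn$.
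\end{proof}

From now on $S\supseteq V\setminus S_1$. An edge of $H$ from $u$ to $\pi(u)$ is \emph{costly} if $u\in S_1$. To \emph{buy} a walk is to add to $S$ the tails of its costly edges. A walk \emph{avoids} $\Phi$ if none of its edges ends in $\Phi$. A weighted family of walks is \emph{light} if it puts total weight $O(1/n)$ on each edge of $H$. We use two facts repeatedly:
\begin{itemize}
\item if $(X,\Phi)$ is $S$-closed, a bought walk that avoids $\Phi$ never leaves $X$;
\item if $|\Phi|\le1/\eps$, the walks of a light family that do not avoid $\Phi$ have total weight $O(p/n)=o(1)$.
\end{itemize}
For measures $\alpha,\beta$ on $V$, write $\alpha\sim\beta$ if some real function on the edges of $H$, of absolute value $O(1/n)$, has net outflow $\alpha(v)-\beta(v)$ at each $v$. This relation is symmetric and transitive. It holds between the distributions of the first and last vertices of a light family.

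\begin{definition}[Certificates]
A \emph{certificate} of margin $\gamma>0$ for $S$ consists of measures $\alpha\sim\beta$ of total mass at most one and a nonempty family $\mathcal F$ of triples $(U,W,\Phi)$ of subsets of $V$, such that
\begin{enumerate}
\item[(i)] each triple has $|\Phi|\le1/\eps$ and $\alpha(U)-\beta(W)\ge\gamma$;
\item[(ii)] for each bad pair $(X,\Phi)$ of $S$, there is $(U,W,\Phi)\in\mathcal F$ with $U\subseteq X\subseteq W$.
\end{enumerate}
Its \emph{size} is $1+\ln|\mathcal F|$.
\end{definition}

We will see that a certificate of size $k$ lets us destroy all bad pairs with $O(pk)$ further self-loops. The goal is thus a certificate of size $o(n/p)$.

\begin{lemma}[An initial certificate]\label{le:init}
If $V\setminus S_1$ has a bad pair, then it has a certificate of margin $4\eps$ and size at most $4\xi n$.
\end{lemma}

\begin{proof}
Discard the components of $D$ with fewer than $1/\xi$ vertices. They contain at most $n/\xi=o(pn)$ edges, and at most $\xi n$ components remain. Give each remaining edge mass $1/(pn)$, placed at its head.

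In each component, choose a spanning tree directed toward a root and process it from the leaves. A vertex keeps its accumulated mass if this is at least $1/(\xi n)$ or if it is the root. Otherwise it passes the mass to its parent. The resulting measure $\alpha$ is supported on at most $2\xi n$ vertices, and each tree edge carries less than $1/(\xi n)$. Define $\beta$ in the same way, using the tails of the edges and trees directed away from a root.

Each remaining edge of $D$ has now been extended to a walk in $D$. These walks form a light family, with first vertices distributed as $\beta$ and last vertices as $\alpha$. Let $(X,\Phi)$ be bad. A walk of the family that avoids $\Phi$ cannot leave $X$. If it extends an edge entering $X$, it starts outside $X$ and ends in $X$. Hence $\alpha(X)-\beta(X)\ge5\eps-o(1)\ge4\eps$.

Take $U=X\cap\operatorname{supp}\alpha$ and $W=X\cup(V\setminus\operatorname{supp}\beta)$. At most $2^{4\xi n}(n+1)^{1/\eps}$ triples arise.
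\end{proof}

\begin{lemma}[Monotone paths]\label{le:mono}
Let $\alpha\sim\beta$. There are a light family of paths, whose first and last vertices are distributed as $\alpha$ and $\beta$, and a function $\varphi:V\to\mathbb R$ that increases by at least one along every edge of these paths, such that
\[
\sum_{(u,v)\in H}|\varphi(v)-\varphi(u)|\le4pn.
\]
\end{lemma}

\begin{proof}
Adding the same constant on all edges of $H$ changes no net outflow. So there is a flow $g$ with net outflow $\alpha-\beta$ and $0\le g\le\lambda/n$, for a constant $\lambda>0$. Among the flows with this net outflow and $0\le f\le2\lambda/n$, let $f$ minimize $\sum_ef(e)$.

By linear programming duality~\cite[Ch.~9]{AMO}, there is a potential $\varphi$ whose increments $\Delta(e)$ satisfy $\Delta(e)\ge1$ if $f(e)>0$, and $\Delta(e)\le1$ if $f(e)<2\lambda/n$. Let $\Omega=\sum_e\max\{0,\Delta(e)-1\}$. Since $f$ and $g$ have the same net outflow,
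\[
\frac{2\lambda}n\,\Omega\le\sum_ef(e)\Delta(e)=\sum_eg(e)\Delta(e)\le\frac\lambda n\,(pn+\Omega).
\]
Thus $\Omega\le pn$, and the positive increments sum to at most $2pn$. All the increments together sum to zero, which gives the stated bound.

The flow $f$ is acyclic, so it decomposes into paths from the positive part of $\alpha-\beta$ to the negative part. Complete the family with a path of length zero and weight $\min\{\alpha(v),\beta(v)\}$ at each $v$.
\end{proof}

The next result is the main step. Its proof describes a large set by the few steps at which a greedy procedure made it grow, an idea that goes back to Kleitman and Winston~\cite{KW}.

\begin{lemma}[Shrinking a certificate]\label{le:shrink}
Suppose that $S$ has a certificate of fixed margin $\gamma$ and size $k=O(n)$. Let $T$ be an integer with $1\le T\le p$, and put $\sigma=\max\{p,T^2\}$. One can add to $S$ at most
\[
\frac{1028\,Tk}{\eps\gamma}+O\Bigl(\frac{Tn}\sigma\Bigr)
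\]
vertices so that the new set has either no bad pair, or a certificate of margin $\gamma/4$ and size $O((n/\sigma)\log\sigma)$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:mono} to the measures of the certificate. We read the weights as probabilities, with the missing mass assigned to an empty outcome. A path is \emph{short} if it has fewer than $T$ costly edges, and \emph{long} otherwise. Let $\alpha_0,\beta_0$ be the distributions of the first and last vertices of the long paths, without renormalization.

\emph{Step 1: samples and probes.} A \emph{sample} is a random path $P$ of the family, with the following additional data if $P$ is long. For each of the first $T$ and last $T$ costly edges of $P$, with tail $u$, we choose uniformly one of the good return paths that use an edge from $u$ to $\pi(u)$.

Given a sample with $P$ long, a \emph{forward probe} is the following random walk. Choose uniformly one of the first $T$ costly edges, and follow $P$ to its tail $u$. Then follow the chosen return path from $u$ to its end, and take a uniformly random out-edge of $D$. The part after $u$ is the \emph{detour}. A \emph{backward probe} is defined symmetrically from the last $T$ costly edges. Its detour takes a random in-edge of $D$ to the start of the return path and continues to $u$. The probe then follows $P$ to its end.

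Buying a sample means buying $P$ if it is short, and buying all its possible probes if it is long. This adds at most $2T+2T/\eps\le4T/\eps$ vertices to $S$.

We discuss forward probes, the backward case being the same. At most $p$ edges go from $u$ to $\pi(u)$, so a given $u$ is selected with probability $O(p/(Tn))$. This probability is shared among at least $\eps p$ return paths, each with at most $1/\eps$ costly edges. Hence a given return path is used with probability $O(1/(Tn))$. The same bound holds for a given final edge, because the number of return paths ending at a vertex is its out-degree in $D$. The detours therefore put weight $O(1/(Tn))$ on each edge of $H$, and the probes form a light family.

Let $\alpha'$ be the distribution of the last vertex of a forward probe, and $\beta'$ that of the first vertex of a backward probe. Then $\alpha'\sim\alpha_0\sim\beta_0\sim\beta'$.

\emph{Step 2: probes spread out.} By Lemma~\ref{le:mono} and the bound just obtained, the expected variation of $\varphi$ along a detour is $O(p/T)$. Call a probe \emph{regular} if this variation is at most $\Lambda$. By Markov's inequality, we can choose $\Lambda=\Theta(p/T)$ so that irregular probes have probability at most $\gamma/32$.

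Fix a sample and a vertex $z$. The function $\varphi$ increases by at least one at each step of $P$. So at most $\min\{T,2\Lambda+1\}$ of the $T$ choices of $u$ can lead to $z$ through a regular probe. The final edge is uniform among at least $\eps p$ edges with distinct heads. Conditionally on the sample, the probability of a regular probe ending at $z$ is therefore at most
\begin{equation}\label{eq:spread}
\frac{\min\{T,2\Lambda+1\}}{T\eps p}=O(1/\sigma).
\end{equation}

\emph{Step 3: treating one triple.} Buy $q$ independent samples, with $q$ chosen below. Fix $(U,W,\Phi)\in\mathcal F$.

Suppose first that the short paths from $U$ to $V\setminus W$ have probability at least $\gamma/2$. Those that also avoid $\Phi$ have probability at least $\gamma/4$. Except with probability $\exp(-\gamma q/4)$, one of them is bought. Then no bad pair $(X,\Phi)$ with $U\subseteq X\subseteq W$ survives, and we discard the triple.

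Otherwise, $\alpha_0(U)-\beta_0(W)\ge\gamma/2$. Call a probe \emph{valid} if it is regular and avoids $\Phi$. Invalid probes have probability at most $\gamma/32+o(1)\le\gamma/16$. Start with $U'=\emptyset$ and scan the samples in order. \emph{Accept} a sample if its path is long and starts in $U$, and if its forward probe has conditional probability at least $\gamma/32$ of being valid and ending outside $U'$. On acceptance, add to $U'$ the last vertices of all its valid forward probes.

By~\eqref{eq:spread}, each acceptance adds $\Omega(\sigma)$ vertices. So there are at most $r=cn/\sigma$ acceptances, for a constant $c>0$. Set
\[
q=\lceil(256k+64r)/\gamma\rceil .
\]
Let $\mu$ be the probability that the forward probe of a fresh sample is valid, starts in $U$, and ends outside the current $U'$. This quantity never increases. While $\mu>\gamma/16$, the next sample is accepted with probability at least $\gamma/32$. Hence the probability that $\mu>\gamma/16$ at the end is at most the probability that a binomial variable with parameters $q$ and $\gamma/32$ is at most $r$. As $r$ is at most half its mean, Chernoff's inequality bounds this by $\exp(-\gamma q/256)\le\exp(-k)$. Outside this event,
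\[
\alpha'(U')\ge\alpha_0(U)-\gamma/8 .
\]

In the same way, build a set $V\setminus W'$ from the first vertices of valid backward probes that end in $V\setminus W$. Except with probability $\exp(-k)$, we get $\beta'(W')\le\beta_0(W)+\gamma/8$. Then $\alpha'(U')-\beta'(W')\ge\gamma/4$. The probes used to build $U'$ and $W'$ are bought and avoid $\Phi$. So every surviving bad pair $(X,\Phi)$ with $U\subseteq X\subseteq W$ satisfies $U'\subseteq X\subseteq W'$.

\emph{Step 4: counting the new triples.} The probability that Step 3 fails for some triple is at most $2|\mathcal F|\exp(-k)<1$. Fix samples for which it never fails, and let $\mathcal F'$ be the family of resulting triples $(U',W',\Phi)$. If $\mathcal F'$ is empty, no bad pair survives. Otherwise $\alpha',\beta',\mathcal F'$ form a certificate of margin $\gamma/4$.

In the latter case some $U'$ is nonempty, so $r\ge1$ and $\sigma=O(n)$. A triple of $\mathcal F'$ is determined by $\Phi$ and by two sets of at most $r$ accepted samples. Thus
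\[
|\mathcal F'|\le(n+1)^{1/\eps}(3q/r)^{2r}.
\]
Since $q=O(n)$, the size is $O(\log n+(n/\sigma)\log\sigma)=O((n/\sigma)\log\sigma)$.
\end{proof}

\begin{theorem}[Above one half]\label{th:above}
Let $n\to\infty$ and $1\ll p\ll n$. If $\zeta\in(0,1/2)$ is fixed and $s\ge(1/2+\zeta)n$, then $F(n,p,s)=o(pn)$.
\end{theorem}

\begin{proof}
Fix $\eps$. By~\eqref{eq:nobad}, it is enough to find a set of at most $(1/2+\zeta)n$ vertices with no bad pair. If $|S_1|\le n/2$, use Lemma~\ref{le:first}. Otherwise start from $S=V\setminus S_1$, which has fewer than $n/2$ elements. We enlarge it in three rounds, stopping as soon as no bad pair remains.

Take $\xi=\zeta\eps^2/2056$ and the certificate of Lemma~\ref{le:init}. Apply Lemma~\ref{le:shrink} with $T=1$. This adds at most $\zeta n/2+O(n/p)$ vertices and leaves a certificate of size $O((n/p)\log p)$.

Apply the lemma again with $T=\lceil p^{2/3}\rceil$. This adds $O(np^{-1/3}\log p)=o(n)$ vertices. It leaves a certificate of margin $\gamma=\eps/4$ and size $k=O(np^{-4/3}\log p)$.

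Finally, apply Lemma~\ref{le:mono} to this certificate, and buy $\lceil2k/\gamma\rceil$ independent random paths in full. For each triple, a random path goes from $U$ to $V\setminus W$ and avoids $\Phi$ with probability at least $\gamma/2$. So a bad pair survives with probability at most $|\mathcal F|\exp(-k)<1/2$. The family is light and $H$ has at most $pn$ edges, so a random path has expected length $O(p)$. With probability at least $1/2$, this round therefore adds $O(pk)=o(n)$ vertices. Some outcome has both properties, and the three rounds together add at most $\zeta n$ vertices.
\end{proof}

\subsection{Undirected graphs}

Let $F_{\rm sym}$ be defined like $F$, using only digraphs in which the reverse of every edge is also an edge. For these, $s\gg p$ self-loops are enough to go below order $pn$.

\begin{theorem}[Self-loop addition in undirected graphs]\label{th:sym}
For $4\le p\le n/3$ and $1\le s\le n/12$,
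\[
\frac{p^2n}{384\,(p+s)}\le F_{\rm sym}(n,p,s)\le\frac{10\,p^2n}{p+s}.
\]
\end{theorem}

\begin{proof}
If $s\le p$, the upper bound follows from $\ds(G)\le pn$. Let $s>p$ and write $G=G(D,\pi)$. The bipartite double cover of a connected graph has at most two components, and $D$ arises from it by contracting a perfect matching. So $D$ has at most two strongly connected components.

Place mass $p-d(u)$ at each vertex $u$, where $d(u)$ is its degree in $G$. Move the mass along spanning trees of $D$ as in Lemma~\ref{le:init}, now with threshold $\theta=2pn/s\ge p$. The set $S$ of vertices that keep their mass has $|S|\le s/2+2\le s$. The largest mass $R$ accumulated at a vertex is at most $p+(p-1)\theta\le p\theta$.

Build a matrix $B$ as follows. Whenever mass $a$ moves along an edge $(u,u')$ of $D$, add $a$ to the entry $(u,\pi^{-1}(u'))$ and subtract $a$ from the entry $(u',\pi^{-1}(u'))$. The columns of $B$ sum to zero, and row $u$ sums to $p-d(u)$ minus the mass kept at $u$. Let $A_0$ be the $0$--$1$ adjacency matrix of $G$, and let $P$ have ones at the entries $(u,\pi^{-1}(u))$. Then
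\[
A_0+B+B^{\mathsf T}+R(P+P^{\mathsf T})
\]
is symmetric, is supported on $E$, and is at least one on $E$. Adding the kept masses to the diagonal makes it $(p+2R)$-regular. Hence $\ds_S(G)\le5p^2n/s\le10p^2n/(p+s)$.

For the lower bound, let $d=2\lfloor p/4\rfloor$, $g=\lceil2s/d\rceil$, and $L=\lfloor n/(3gd)\rfloor$. Since $gd\le2s+d\le n/3$, we have $L\ge1$ and $L\ge n/(12(p+s))$. Take $g$ trees, each made of a center and $d$ legs of $2L$ edges. Call a vertex even or odd according to its distance from its center. Add a connected $d$-regular circulant graph on the set of all even vertices. The resulting graph is connected and has at most $n$ vertices. Its degrees are at most $p$, so $p(G)\le p$.

Each tree has $a=dL+1$ even vertices. Give each circulant edge weight $1/(da)$. An odd vertex splits the even vertices of its tree into two sides, of sizes $a_1$ and $a_2$. Give its edge toward the first side weight $a_2/a$, and its other edge weight $a_1/a$. These weights are positive and doubly stochastic.

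If $|S|\le s\le gd/2$, some tree has at least $d/2$ legs whose odd vertices all lie outside $S$. Let $X$ be the set of these odd vertices and $Y=N(X)$. Then $(X,Y)$ is an $S$-pair with $|Y|=|X|+1$ and $e(V\setminus X,Y)\ge d|Y|\ge d^2L/2$. Since $d\ge p/4$, Lemma~\ref{le:cut} gives the bound.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have determined the largest DS-character of an admissible digraph in terms of its order and a bound on $p(G)$. We have also measured how much of the gap is removed by a limited number of self-loops. When $\log n\ll p\ll n$, the worst case keeps its order of magnitude until about half of the agents are allowed a self-loop, and it falls below that order beyond this point. In some networks with logarithmic $p(G)$, a logarithmic DS-character requires self-loops at all but $O(\log n)$ agents.

Several questions remain. We do not know the asymptotic value of $F(n,p,s)/(pn)$ when $s/n$ tends to a number in $(0,1/2]$, nor the order of $F(n,p,s)$ above the threshold. For $p\ll\log n$, we have not shown that the range $s=O(pn/\log n)$ in Theorem~\ref{th:small} is the largest possible. Finally, the placement in Theorem~\ref{th:above} uses the whole digraph, and it would be useful to find one that the agents can compute from local information.

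\end{document}
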